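# How much of the LATE theorem survives strategic take-up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local average treatment effect (LATE) framework delivers identified principal strata, a sharp specification test, and a causal effect. I ask which of these survive when take-up is a Nash equilibrium among $N$ people and each offer encourages only its recipient. If equilibrium is unique, the strata are identified for every $N$. Their nonnegativity is a sharp test if and only if $N\le2$. Three members require exactly 24 further inequalities, and the general problem is NP-complete, although sequential play in an unknown order has a sharp test of polynomial size. I then characterize the treatment contrasts identified under any known interaction structure, allowing arbitrary equilibrium selection. Every structure that guarantees a unique equilibrium identifies a local effect of one member's treatment if and only if $N\le7$. This threshold comes from an equivalence with Keller's problem on cube tilings.

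## 1 Introduction

Many field experiments randomize offers to people who then decide together. In Dupas, Keats and Robinson (2019), husbands and wives received separate vouchers for bank accounts, and either spouse's decision could depend on the other's. Acerenza, Martinez-Iriarte, Sánchez-Becerra and Spini (2025), henceforth AMSS, model such take-up as a game. They show that dominance, supermodularity and sequential play cannot be refuted and do not tighten bounds on average direct and indirect effects. They also show that the Wald statistic loses its usual meaning.

Their irrelevance argument lets every offer enter every best response. Yet their list of optional restrictions contains the natural counterparts of the assumptions of Imbens and Angrist (1994): individualized offer response, monotone best responses, and uniqueness of equilibrium. For one person, these form the LATE model. What do they deliver for a group? The answer has three parts.

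First, *identification of strata survives for all $N$*. A household's behavior amounts to a partition of the offer vectors into subcubes, and inclusion–exclusion recovers $4^N$ strata with their outcome distributions (Theorem 1).

Second, *the sharp test survives exactly up to $N=2$*. I give the complete list of testable implications for $N=3$ and prove that the general problem is NP-complete in the size of the data table (Theorem 2). The difficulty disappears for dominance-solvable games (Theorem 3).

Third, *identification of an individual treatment's effect survives exactly up to $N=7$*. Here the researcher must know what each member responds to. Theorem 4 determines the identified contrasts for every such specification. If the specification guarantees uniqueness, some joint treatment effect is always identified. With eight or more members, it can happen that no direct or indirect effect of a single treatment is identified for any compliance group (Theorem 5).

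**Related Literature.** For $N=1$, the strata and the test are due to Imbens and Rubin (1997), Balke and Pearl (1997) and Kitagawa (2015). Blackwell (2017) treats two instruments without strategic take-up. My inversion formula resembles that of Block and Marschak (1960) and is a discrete analogue of the derivatives in Lee and Salanié (2018). Existing tests for multiplicity concern incomplete information (de Paula and Tang, 2012) or parametric models (Chen and Kaido, 2022). The tests here are nonparametric and sharp. Kaido and Ponomarev (2025) give a general graph method for deriving implications of support restrictions, whose basic inequalities are sharp under a regularity condition.

Goff (2024) gives a linear-algebraic criterion for identifying local effects and searches small designs by computer. I solve that criterion for all interaction structures and group sizes. Conditions for a unique solution in binary systems go back to Heckman (1978); Lewbel (2007) treats two equations in general. For many players, such systems are studied in physics as process functions (Baumeler and Wolf, 2016; Dourdent et al., 2025). A related correspondence between cube orientations and tilings, due to Schurr, is described by Borzechowski, Doolittle and Weber (2022). I use the resolution of Keller's conjecture as a cited theorem. The contribution is its equivalence with an identification problem.

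Section 2 sets up the model. Sections 3, 4 and 5 treat strata, tests and effects. Section 6 revisits the Kenyan data and Section 7 concludes. Proofs are in the Appendix.

## 2 Econometric Framework

### 2.1 The Take-up Game

A household has $N$ members. It receives offers $Z\in\{0,1\}^N$, every vector having positive probability, and chooses an allocation $D\in\{0,1\}^N$. Its type consists of single-valued best responses $B_i(z,d_{-i})$, a selected allocation $D(z)$ for each $z$, and potential outcome vectors $Y(d)$ with finite support. The researcher knows
$$p(y,d\mid z)=\mathbb P(Y=y,D=d\mid Z=z).$$

**Assumption 1 (Baseline).** $Z$ is independent of the type, $D=D(Z)$ and $Y=Y(D)$. For every $z$, $D(z)$ is a pure-strategy Nash equilibrium.

**Assumption 2 (Private Encouragement).** $B_i(z,d_{-i})=B_i(z_i,d_{-i})$, and $B_i(1,d_{-i})\ge B_i(0,d_{-i})$.

**Assumption 3 (Uniqueness).** Each type has exactly one pure-strategy equilibrium at each $z$.

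Assumption 1 collects Assumptions 1–4 of AMSS. Assumption 2 is their individualized offer response together with their best-response reading of monotonicity. Potential outcomes are unrestricted throughout.

### 2.2 Principal Strata

Write $d^T$ for $d$ with the coordinates in $T$ reversed. The set $Q(d,S)=\{d^T:T\subseteq S\}$ is a *subcube*, and the coordinates in $S$ are *free*.

Fix an allocation $d$. Facing $d_{-i}$, member $i$ is *firm* if she chooses $d_i$ under both offers, a *complier* if she chooses $z_i$, and *opposed* if she chooses $1-d_i$ under both. Assumption 2 leaves no other case.

Let $H(d,S)$ be the event that, at $d$, the members in $S$ are firm and all others are compliers. On this event, $d$ is an equilibrium exactly when $z\in Q(d,S)$. If someone is opposed, $d$ is never an equilibrium.

**Lemma 1 (Households as Partitions).** *Under Assumptions 1–3, the nonempty sets $\{z:D(z)=d\}$ partition $\{0,1\}^N$ into subcubes, each containing its allocation $d$. Conversely, every partition into subcubes, with one marked point in each part, arises in this way.*

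For $N=1$, a complier is the partition into two points. Always-takers and never-takers are the two markings of the trivial partition.

## 3 Identification

Define the observable quantities
$$q(d,S,y)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\,p(y,d\mid d^T).\tag{1}$$

**Theorem 1 (Identification of Strata).** *Under Assumptions 1–3, $\mathbb P(H(d,S),\,Y(d)=y)=q(d,S,y)$ for all $d,S,y$.*

Lemma 1 also removes the noncomplier term from the Wald decomposition of AMSS. If changing $z_i$ keeps the offer vector in the same part, nobody's take-up changes. Otherwise $i$ is not free in either part, so $i$ is an equilibrium complier.

Population averages gain nothing from these restrictions. The next result is an instance of a phenomenon established by Bai et al. (2024).

**Corollary 1 (Irrelevance for Average Effects).** *If $p$ is compatible with Assumptions 1–3, the identified set for $\mathbb E[Y_i(d')-Y_i(d)]$ is the same as under Assumption 1 alone.*

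## 4 Is Equilibrium Uniqueness Refutable?

Theorem 1 implies $q\ge0$. For $N=1$ these are the Balke–Pearl inequalities. For larger groups they have power against multiplicity. Consider spouses who copy each other and select joint take-up only when both are offered. They satisfy Assumptions 1–2, but
$$\textstyle\sum_y q((0,0),\varnothing,y)=1-1-1+0=-1.$$

To describe the remaining implications, let $w(Q)$ be the sum of $q(d,S,y)$ over all $y$ and all $(d,S)$ with $Q(d,S)=Q$. Inverting (1) shows that, for any data,
$$\sum_{Q\ni z}w(Q)=1\quad\text{for every }z.\tag{2}$$

**Lemma 2 (Rationalization).** *The data are compatible with Assumptions 1–3 if and only if $q\ge0$ and some random subcube partition has each $Q$ as a part with probability $w(Q)$.*

Thus (2) describes a fractional partition, and the question is whether it is a mixture of actual partitions.

**Theorem 2 (Sharp Implications of Uniqueness).**

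*(i) For $N\le2$, the data are compatible with Assumptions 1–3 if and only if $q\ge0$. This condition is insufficient for every $N\ge3$.*

*(ii) For $N=3$, they are compatible if and only if $q\ge0$ and*
$$w(\Phi')\le w(\Phi)+w(\{v\})+w(\{v'\})+w(\{m,v\})+w(\{m,v'\})\tag{3}$$
*for every facet $\Phi$ of the cube and every vertex $m\in\Phi$. Here $\Phi'$ is the opposite facet and $v,v'$ are the neighbors of $m$ in $\Phi$. None of these 24 inequalities can be omitted.*

*(iii) Given the table of $4^N$ rational take-up probabilities, deciding compatibility is NP-complete. This holds even with a constant outcome and one-sided noncompliance.*

In the language of Padberg (1973), the inequalities (3) are lifted five-cycle inequalities. Part (iii) measures difficulty against the full data table, so it is not a by-product of the exponential number of offer vectors.

A stronger behavioral assumption is easier to test. A game is *dominance solvable* if its members can be ordered so that, once her predecessors' actions have been determined, each member's best response does not depend on her successors' actions. Call a type *sequential* if its game is dominance solvable at every $z$. The order may vary across households and offers. Sequential types satisfy Assumption 3.

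**Theorem 3 (Sequential Play in an Unknown Order).** *For every $N$, the data are compatible with Assumptions 1–2 and sequential types if and only if $q\ge0$ and there are numbers $x(Q,i)\ge0$, for $i$ free in $Q$, such that every subcube $Q$ satisfies*
$$w(Q)+\sum_{i\text{ free in }Q}x(Q,i)=\mathbf 1\{Q=\{0,1\}^N\}+\sum_{i\text{ fixed in }Q}x(Q^{(i)},i).\tag{4}$$
*Here $Q^{(i)}$ is $Q$ with coordinate $i$ made free.*

This program has $N3^{N-1}$ variables, whereas the number of types is doubly exponential in $N$. Uniqueness and sequential play can be told apart from $N=3$ onward. Writing $*$ for a free coordinate, the partition $\{000,\ 111,\ 01{*},\ {*}01,\ 1{*}0\}$ gives data compatible with the former but not the latter.

## 5 Which Treatment Effects Are Point Identified?

Theorem 1 identifies the laws of $Y(d)$ and $Y(d')$ in groups that generally differ. A causal effect requires a common group.

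An *interaction structure* is a list $g=(g_1,\dots,g_N)$ of known functions of the allocation, where the *exposure* $g_i(d)$ does not depend on $d_i$. The model $\mathcal M(g)$ allows all types satisfying Assumptions 1–2 whose best responses depend on $d_{-i}$ only through $g_i(d)$. It does not impose uniqueness or restrict equilibrium selection. The strategic neutrality, order-of-play, network and anonymity restrictions of AMSS all have this form.

In this section $Y$ is one real outcome, belonging to any member, with at least two possible values. A *take-up type* consists of best responses and a selection rule.

**Definition 1 (Existence of a LATE).** A pair $d\ne d'$ *admits a LATE* if there is a nonempty set $H$ of take-up types such that $p$ determines $\mathbb E[Y(d')-Y(d)\mid H]$ across all distributions in the model with $\mathbb P(H)>0$.

Say that $d$ and $d'$ are *separated* if some member has $d_i\ne d_i'$ and $g_i(d)=g_i(d')$.

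**Theorem 4 (Identified Contrasts).** *In $\mathcal M(g)$, a pair $d\ne d'$ admits a LATE if and only if $g(d)=g(d')$ and each of $d,d'$ is separated from every other allocation.*

*In that case, let $\Delta=\{i:d_i\ne d_i'\}$. Let $H$ be the event that, at $d$, the members in $\Delta$ are compliers and nobody is opposed. Then*
$$\mathbb E[Y(d')-Y(d)\mid H]=\frac{L_Y(d')-L_Y(d)}{L_1(d)},\qquad L_X(d)=\sum_{T\subseteq\Delta}(-1)^{|T|}\,\mathbb E[X\mathbf 1\{D=d\}\mid Z=d^T].\tag{5}$$

For example, suppose $g_i$ lists the actions of the members whom $i$ observes in a directed network. Then $d$ and $d^T$ are separated exactly when someone in $T$ observes nobody in $T$. A pair therefore admits a LATE exactly when the network is acyclic and nobody observes the members in $\Delta$.

Some knowledge of the structure is indispensable.

**Corollary 2 (Unknown Structure).** *For $N\ge2$, no pair admits a LATE under Assumptions 1–3 alone, even if all types are sequential.*

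Call $g$ *coherent* if every profile of best responses that it permits has exactly one equilibrium at every offer vector. This holds if and only if all pairs of allocations are separated. Coherent structures need not have a first mover. A standard example from the process-function literature is
$$g_1=d_3(1-d_2),\qquad g_2=d_1(1-d_3),\qquad g_3=d_2(1-d_1).$$
By Theorem 4, it identifies a local effect of treating all three members rather than none.

Direct and indirect effects, as defined by AMSS, compare allocations that differ in one member's treatment. Does coherence guarantee that some such comparison is identified?

**Theorem 5 (The Seven-Member Threshold).**

*(i) If $g$ is coherent, every allocation $d$ admits a LATE with some $d'$ that differs from it in an odd number of coordinates.*

*(ii) If $g$ is coherent and $N\le7$, some pair differing in exactly one coordinate admits a LATE.*

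*(iii) For every $N\ge8$, there is a coherent $g$ in which no pair differing in exactly one coordinate admits a LATE. For $N=8$, all exposures can be binary.*

In part (iii) there is no selection problem, the structure is known, and every offer vector is observed. Even so, each identified LATE bundles several members' treatments.

The negative results of this section use the possibility of always-takers. If one-sided noncompliance is assumed, comparing a single offer with no offers identifies a local effect of treating one member while the others remain untreated.

## 6 Empirical Illustration

I apply (1) to Table 5 of AMSS, which covers 411 Kenyan couples. Allocations are ordered as (husband, wife). The estimated shares of the strata $H(d,S)$ are:

| Allocation | Both comply | Only husband firm | Only wife firm | Both firm |
|---|---|---|---|---|
| (0,0) | 0.53 | 0.13 | 0.16 | 0.19 |
| (1,0) | 0.52 | 0 | 0.17 | 0 |
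| (0,1) | 0.54 | 0.12 | 0 | 0 |
| (1,1) | 0.52 | 0 | 0 | 0 |

After splitting by outcomes, one of the 64 estimates of $q$ is negative. It equals $0.010-0.014$, which is smaller in magnitude than one household's weight in either offer cell. By Theorem 2(i), uniqueness has no further implications to check. This is a descriptive comparison rather than a formal test.

Suppose the wife's take-up does not respond to the husband's, while his may respond to hers. Formula (5) then identifies the local effect of his account on his probability of business income when she holds an account. The estimate is $(0.159-0.143)/0.524\approx0.03$.

## 7 Conclusion

With private encouragement, uniqueness of equilibrium becomes an informative and refutable restriction, although it does not narrow bounds on average effects. For couples and triples it can be tested sharply with explicit inequalities. For larger groups, sequential play remains tractable while uniqueness is computationally hard. Identifying effects requires knowledge of the interaction structure, and beyond seven members coherence no longer ensures that one person's treatment can be isolated.

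# Appendix

## A Proofs of Main Results

**Proof of Lemma 1.** Under uniqueness, $D(z)=d$ exactly when $d$ is an equilibrium at $z$. The first claim therefore follows from Section 2.2.

For the converse, define member $i$'s response to $d_{-i}$ as follows. If $d$ and $d^{\{i\}}$ lie in one part, with mark $m$, she chooses $m_i$ under both offers. Otherwise she complies. At a mark, the members whose coordinates are free in its part are firm, and the others comply. An unmarked point differs from its mark in some free coordinate, and that member is opposed. The only equilibrium at $z$ is thus the mark of the part containing $z$. ∎

**Proof of Theorem 1.** Independence and uniqueness give
$$p(y,d\mid d^T)=\sum_{S\supseteq T}\mathbb P(H(d,S),\,Y(d)=y).$$
Möbius inversion yields (1). ∎

**Proof of Corollary 1.** Under Assumption 1, the cells $Z=d$ and $Z=d'$ give an outer interval, obtained by replacing the unobserved outcomes with their extreme values. Take a rationalization satisfying Assumptions 1–3. By Lemma 1, a type with $D(d)\ne d$ never chooses $d$, so its $Y_i(d)$ can be changed without changing $p$. The same holds for $d'$. Both endpoints of the outer interval are therefore attained, and mixtures attain the rest. ∎

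**Proof of Lemma 2.** Necessity follows from Lemma 1 and Theorem 1. For sufficiency, draw the partition. For each part $Q$, with free set $S$, draw $(d,y)$ with $d\in Q$ and probability $q(d,S,y)/w(Q)$. Mark $d$, set $Y(d)=y$, and choose the remaining outcomes arbitrarily. The types supplied by Lemma 1 reproduce $q$, and hence $p$. ∎

**Proof of Theorem 2.** I use the bipartite matching theorem: nonnegative edge weights totaling at most $b$ at each vertex are a nonnegative combination of matchings, with coefficients summing to $b$. A matching of the cube becomes a partition when the unmatched vertices are added as singletons.

Note also that every $w\ge0$ satisfying (2) comes from data with $q\ge0$. Assign each subcube's weight to its least element, take a constant outcome, and invert (1). These data have one-sided noncompliance.

*The case $N\le2$.* Use the trivial partition with probability $w(\{0,1\}^N)$. The remaining weight lies on edges and vertices and has the same total at each vertex. The matching theorem and Lemma 2 give compatibility.

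*Necessity of (3).* Suppose $\Phi'$ is a part but none of the five sets on the right is. Then the parts containing $v$ and $v'$ must be the edges joining them to the fourth vertex of $\Phi$. These edges overlap, a contradiction. Taking expectations gives (3).

*Irredundancy.* Put weight $1$ on $011$ and weight $1/2$ on each of
$${*}{*}0,\quad 00{*},\quad {*}01,\quad 1{*}1,\quad 11{*},\quad 100,\quad 010.$$
This satisfies (2) and violates (3) only for $\Phi={*}{*}1$ and $m=011$. Cube symmetries act transitively on the pairs $(\Phi,m)$, so each inequality is needed. Appending free coordinates shows that $q\ge0$ is insufficient for all $N\ge3$.

*Sufficiency for $N=3$, Step 1: normalization.* Subtract the trivial partition with weight $w(\{0,1\}^3)$. For each pair of opposite facets, subtract the partition they form, weighted by the smaller of their two weights. These operations preserve nonnegativity, (3), and equality of the totals at all vertices. After reflecting coordinates, the only weighted facets are $\{z_k=1\}$, with weights $c_k\ge0$. Put $c=c_1+c_2+c_3$ and write the common total as $c_0+c$.

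Throughout, $\{i,j,k\}=\{1,2,3\}$. Let $o=000$, let $e_j$ be the unit vectors, and let $f_k=e_i+e_j$. Denote the singleton weights at $o,e_j,f_k$ by $\omega,\varepsilon_j,\varphi_k$. Denote the weights of the edges $\{o,e_j\}$, $\{f_k,e_j\}$ and $\{f_k,111\}$ by $\gamma_j$, $\beta_{kj}$ and $\alpha_k$. The vertex totals give
$$\begin{aligned}
&(O)&&\gamma_1+\gamma_2+\gamma_3+\omega=c_0+c,\\
&(E_j)&&\beta_{ij}+\beta_{kj}+\gamma_j+\varepsilon_j=c_0+c_i+c_k,\\
&(F_k)&&\alpha_k+\beta_{ki}+\beta_{kj}+\varphi_k=c_0+c_k,\\
&(A)&&\alpha_1+\alpha_2+\alpha_3\le c_0.
\end{aligned}$$
In particular $c_0\ge0$. For $\Phi=\{z_k=0\}$, the inequalities (3) read
$$\begin{aligned}
&(\mathrm I_k)&&c_k\le\varepsilon_i+\varepsilon_j+\gamma_i+\gamma_j,\\
&(\mathrm{II}_k)&&c_k\le\varepsilon_i+\varepsilon_j+\beta_{ki}+\beta_{kj},\\
&(\mathrm{III}_{kj})&&c_k\le\omega+\varphi_k+\gamma_j+\beta_{kj}.
\end{aligned}$$

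*Step 2: reduction to six unknowns.* Define
$$u_{kj}=\min\{c_k,\ \beta_{kj}+\varphi_k,\ \beta_{kj}+\varepsilon_j\},\qquad h_j=\gamma_j+\min\{\varepsilon_j,\omega\}.$$
I claim it suffices to solve
$$t_{ki}+t_{kj}=c_k,\qquad t_{kj}\le u_{kj},\qquad \gamma_j-c_0\le t_{ik}+t_{ki}\le h_j.\tag{A.1}$$
A solution is nonnegative because $u_{ki}\le c_k$. Give weight $t_{kj}$ to the partition with parts $\{z_k=1\}$, $\{f_k,e_j\}$ and $\{o,e_i\}$. The resulting load $\ell(a)$ on an edge $a$ is $t_{kj}$ on $\{f_k,e_j\}$, is $t_{ik}+t_{ki}$ on $\{o,e_j\}$, and is zero elsewhere.

For every edge $a$ and endpoint $v$,
$$-w(\{v\})\le w(a)-\ell(a)\le c_0.$$
These bounds are immediate from (A.1) and $(A)$, except for $\beta_{kj}-t_{kj}\le c_0$. That one follows from $t_{kj}\ge c_k-\beta_{ki}-\varphi_k$ and $(F_k)$.

At each vertex $v$, the three numbers $w(a)-\ell(a)$ sum to $c_0-w(\{v\})$. Hence any one, two or three of them sum to at most $c_0$. By the matching theorem, their positive parts form a combination of matchings of total weight $c_0$.

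Adding these partitions gives total weight $c_0+c$, the correct facet weights, and at least the correct edge weights. Split surplus edges into singletons until the edge weights are exact. The vertex totals then force the correct singleton weights, which proves the claim.

*Step 3: solving (A.1).* In the variables $t_{12},t_{23},t_{31}$, the system bounds each variable and each pairwise difference from above and below. Such a system is feasible exactly when its constraint digraph, here complete on four nodes, has no negative cycle. The twenty simple cycles give these conditions:

- (a) $\gamma_k-c_0\le h_k$, and $\sum_k(\gamma_k-c_0)\le c$;
- (b) $c\le h_1+h_2+h_3$;
- (c) $c_k\le u_{ki}+u_{kj}$;
- (d) $\gamma_k-c_0\le u_{ij}+u_{ji}$;
- (e) $c_i+c_j\le h_k+u_{ik}+u_{jk}$;
- (f) $\gamma_i+\gamma_j-2c_0\le c_k+u_{ik}+u_{jk}$;
- (g) $c\le h_i+h_j+u_{ij}+u_{ji}$.

By symmetry, take $(i,j,k)=(1,2,3)$. Call $u_{rs}$ *capped* if it equals $c_r$. Otherwise say that it *uses* $\varphi$ or $\varepsilon$, according to a term attaining the minimum, and speak likewise of $h_s$. Adding $(E_1)$ and $(E_2)$ and applying $(F_3)$ or $(\mathrm{II}_3)$ gives, respectively,
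$$\gamma_1+\gamma_2+\beta_{12}+\beta_{21}+\varepsilon_1+\varepsilon_2\ge c_0+c,\tag{A.2}$$
$$\gamma_1+\gamma_2+\beta_{12}+\beta_{21}\le2c_0+c.\tag{A.3}$$

(a) This follows from $c_0\ge0$ and $(O)$.

(b) If some $h_s$ uses $\omega$, apply $(O)$. Otherwise the equations $(E_s)$ show that the sum is $3c_0+2c-\sum\beta_{rs}$. By the equations $(F_r)$, this is at least $c$.

(c) This is trivial if a term is capped. Otherwise, if a term uses $\varphi$, apply $(F_3)$ and $(A)$. If both use $\varepsilon$, apply $(\mathrm{II}_3)$.

(d) If both terms use $\varepsilon$, apply (A.2) and $(O)$. Otherwise suppose $u_{21}$ does not. Then $(F_2)$ and $(A)$ give $u_{21}\ge c_2-\beta_{23}$. In all cases $(F_1)$, $(A)$ and $(\mathrm{II}_1)$ give $u_{12}\ge c_1-\beta_{13}-\varepsilon_3$. By $(E_3)$, these lower bounds sum to $\gamma_3-c_0$.

(e) This is trivial if both $u$ terms are capped. Suppose exactly one is, say $u_{23}$. Then $h_3+u_{13}$ either equals $\gamma_3+\omega+\beta_{13}+\varphi_1$ or is at least $\gamma_3+\beta_{13}+\varepsilon_3$. The first is at least $c_1$ by $(\mathrm{III}_{13})$, and the second by $(E_3)$ and $(F_2)$.

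Suppose neither is capped. If any of the three terms uses $\varepsilon_3$, apply $(E_3)$. Otherwise $(O)$, $(F_1)$ and $(F_2)$ show that the right side equals
$$(c_0+c-\gamma_1-\gamma_2)+(2c_0+c_1+c_2-\alpha_1-\alpha_2-\beta_{12}-\beta_{21}).$$
This is at least $c_1+c_2$ by $(A)$ and (A.3).

(f) Combine (e) with $h_3\le\gamma_3+\omega=c_0+c-\gamma_1-\gamma_2$.

(g) If $h_1$ or $h_2$ uses $\omega$, then $h_1+h_2\ge c_0+c-\gamma_3$, and (d) finishes the argument. Otherwise $h_1+h_2=\gamma_1+\gamma_2+\varepsilon_1+\varepsilon_2$. If both $u$ terms are capped, apply $(\mathrm I_3)$. If at most one is, then $u_{12}+u_{21}\ge\beta_{12}+\beta_{21}-c_0$ by $(F_1)$ and $(F_2)$, and (A.2) applies.

So (A.1) is feasible. With Lemma 2, this proves parts (i) and (ii).

*Part (iii).* By Carathéodory's theorem, a compatible $w$ is a mixture of at most $3^N+1$ partitions. Such a list can be checked by linear programming in time polynomial in $4^N$. The problem is therefore in NP.

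For hardness, I reduce from 3-colorability of graphs of maximum degree four, which is NP-complete (Garey, Johnson and Stockmeyer, 1976). Let $\Gamma_0$ be such a graph on $n$ vertices. We may assume it has no 4-clique, since one is easily detected and rules out a coloring.

Form a graph $\Gamma$ on the pairs $(v,a)$, where $v$ is a vertex of $\Gamma_0$ and $a\in\{1,2,3\}$. Join two distinct pairs if they have the same $v$, or if they have the same $a$ and adjacent vertices. This graph has maximum degree at most six and no 4-clique.

I represent $\Gamma$ by subcubes in logarithmic dimension; Alon (1986) gives related representations. Greedily assign its vertices to 187 classes so that distinct vertices within distance three have different classes. Give the vertices distinct binary names of length $b=\lceil\log_2 3n\rceil$. Use a block of $b+1$ coordinates for each class, plus one coordinate that is always free. For a vertex $x$, define the subcube $Q_x$ on the block of class $r$ to be:

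- $(1,\text{name of }x)$, if $x$ has class $r$;
- $(*,\text{name of }y)$, if a neighbor $y$ has class $r$;
- $(0,*,\dots,*)$ otherwise.

Suppose $x$ and $x'$ are adjacent. Their first entries cannot conflict in any block. A conflict of names would place two vertices of one class within distance three. Hence $Q_x$ meets $Q_{x'}$. If $x$ and $x'$ are distinct and nonadjacent, the subcubes conflict in the block of the class of $x$. The subcubes are distinct, and none is a singleton.

Give each $Q_x$ weight $1/3$. No point lies in four of them, so nonnegative singleton weights complete this to a solution of (2). Since $N=O(\log n)$, the associated data table can be computed in polynomial time.

Suppose these data are compatible. For each $v$, the three sets $Q_{(v,a)}$ intersect pairwise, and each is a part with probability $1/3$. Almost surely exactly one of them is a part, and these choices form a proper coloring.

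Conversely, take a proper coloring and its three cyclic color shifts. Each selects disjoint subcubes, which singletons complete to a partition. The average of these three partitions is $w$. ∎

**Proof of Theorem 3.** A *tree partition* is obtained from the cube by repeatedly halving a part along a free coordinate. I first show that sequential types generate exactly the marked tree partitions.

Take a sequential type. Some member has a dominant action under each of her two offers. Otherwise, give every member an offer under which she has none; the resulting game has no possible first member. Fix such a member $i$ and her offer. Moving her to the front of a solving order preserves that order's defining property, so the other members form a sequential type once her action is fixed.

If $i$ complies, halve along $i$ and apply induction to both halves. If she does not, $D(z)$ is independent of $z_i$, and induction applies with $i$ left free.

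Conversely, take a marked tree partition and the game constructed in Lemma 1. At $z$, order the members by the splits leading to the part containing $z$, followed by that part's free coordinates. When $Q$ is halved along $i$, every edge of $Q$ in direction $i$ joins different parts. Member $i$ therefore complies whatever her successors do. In the final part, each remaining member chooses her coordinate of the mark. The type is sequential.

As in Lemma 2, it remains to characterize mixtures of tree partitions. This is a flow construction of the kind in Martin, Rardin and Campbell (1990). Given a random tree, let $x(Q,i)$ be the probability that $Q$ occurs and is halved along $i$. Both sides of (4) are then the probability that $Q$ occurs.

Given a solution of (4), let $r(Q)$ be the common value of its two sides. On reaching $Q$, stop with probability $w(Q)/r(Q)$, and halve along $i$ with probability $x(Q,i)/r(Q)$. A subcube occurs at most once in a tree. Induction on the number of fixed coordinates thus shows that $Q$ is reached with probability $r(Q)$. It is a part with probability $w(Q)$. ∎

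**Proof of Theorem 4.** *Sufficiency.* Separated allocations cannot both be equilibria at the same offers. Hence $D(z)=d$ exactly when $d$ is an equilibrium at $z$, and
$$\mathbf 1\{D(d^T)=d\}=\mathbf 1\{\text{nobody is opposed at }d\}\prod_{i\in T}\mathbf 1\{i\text{ is firm at }d\}.$$
The alternating sum over $T\subseteq\Delta$ equals $\mathbf 1_H$. Because $g(d)=g(d')$ and the two allocations agree outside $\Delta$, the same calculation at $d'$ gives the same event. This proves (5). The set $H$ contains the type in which everyone always complies.

*Necessity, Step 1.* This step is the criterion of Goff (2024); I include the argument. Suppose $H$ satisfies Definition 1. Give all take-up types equal probability. Let the outcome of interest at each allocation be an independent fair draw from two values, and hold other outcomes constant.

Let $h$ be a function of the take-up type orthogonal to every $\mathbf 1\{D(z)=d\}$. Change the conditional probability of a high $Y(d)$ by a small multiple of $h$. This preserves $p$ and changes the parameter by a nonzero multiple of $\sum_Hh$. That sum must therefore vanish. The same argument applies to $d'$, so there are coefficients such that, for every take-up type,
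$$\mathbf 1_H=\sum_z\lambda_z\mathbf 1\{D(z)=d\}=\sum_z\lambda'_z\mathbf 1\{D(z)=d'\}.\tag{A.4}$$
Since $H$ is nonempty, $\lambda\ne0$.

*Step 2.* Suppose $d$ is not separated from some $d''\ne d$. Let each member ignore her offer, choosing $d_i$ at exposure $g_i(d)$ and $d_i''$ at exposure $g_i(d'')$. These prescriptions are consistent, and both allocations are equilibria at every $z$. For any set $E$ of offer vectors, we may select $d$ on $E$ and $d''$ elsewhere.

If $d''\ne d'$, then (A.4) with $E=\{z\}$ gives $\lambda_z=0$. If $d''=d'$, it gives $\lambda_z\ge0$, while $E=\{0,1\}^N$ gives $\sum_z\lambda_z=0$. Either way $\lambda=0$, a contradiction. The same reasoning applies to $d'$.

*Step 3.* Suppose $g_j(d)\ne g_j(d')$. For a set $S$ of members, construct a type as follows. Each $i\ne j$ ignores the others, choosing $d_i$ if $i\in S$ and $z_i$ otherwise. Member $j$ follows the same rule at exposure $g_j(d)$ and chooses $1-d_j'$ at every other exposure.

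This type is sequential, with $j$ last. It never chooses $d'$, and it chooses $d$ exactly on $Q(d,S)$. By (A.4), $\sum_{T\subseteq S}\lambda_{d^T}=0$ for every $S$. Hence $\lambda=0$, a contradiction. ∎

**Proof of Corollary 2.** Step 1 above applies to any class of take-up types with unrestricted outcomes. For $N\ge2$ and $d\ne d'$, some $j$ has $d_{-j}\ne d'_{-j}$. Step 3, with $g_j(d)=d_{-j}$, uses only sequential types and gives the same contradiction. ∎

**Proof of Theorem 5.** For each member $i$ and exposure value $a$, draw an independent uniform sign $\xi_i(a)$. Let her take up exactly when it equals $-1$. The number of equilibria is
$$\nu(\xi)=\sum_{d'}\prod_i\frac{1+(-1)^{d_i'}\xi_i(g_i(d'))}{2},$$
which has mean one. If all pairs are separated, then $\nu\le1$, so $\nu\equiv1$. Every permitted game at fixed offers is one such realization, so $g$ is coherent. Step 2 above gives the converse. By Theorem 4, a pair in a coherent structure admits a LATE exactly when $g(d)=g(d')$.

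*Part (i).* Multiply $\nu\equiv1$ by $\prod_i\xi_i(g_i(d))$ and take expectations. This gives
$$\sum_{d':\,g(d')=g(d)}(-1)^{d_1'+\dots+d_N'}=0.$$
Some allocation with the same exposures as $d$ therefore has the opposite parity. Kisielewicz and Przesławski (2012) prove related counting results for cube tilings.

*Parts (ii) and (iii).* The Keller graph $G_{N,s}$ has vertex set $\{0,\dots,2s-1\}^N$. Two vertices are adjacent if they differ by exactly $s$ in some coordinate and differ in at least two coordinates. I use two published facts.

- For $N\le7$ and every $s$, $G_{N,s}$ has no clique of size $2^N$. Such a clique would give a tiling of $\mathbb R^N$ by translates of a cube with no shared facet (Corrádi and Szabó, 1990). Perron (1940) excludes this for $N\le6$, and the computer-assisted theorem of Brakensiek et al. (2022) excludes it for $N=7$.
- $G_{8,2}$ has a clique of size $2^8$ (Mackey, 2002).

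Label exposures by $0,\dots,s-1$, and put $v(d)=s\,d+g(d)$. Two allocations are separated exactly when their vectors differ by $s$ in some coordinate. Their vectors differ in just one coordinate exactly when the allocations do and $g(d)=g(d')$. A coherent structure with no single-member LATE thus gives a clique of size $2^N$. This proves (ii).

Conversely, the $2^N$ blocks $s\,d+\{0,\dots,s-1\}^N$ are independent sets that partition the graph. A clique of size $2^N$ has one vertex $s\,d+g(d)$ in each. The vertices belonging to $d$ and $d^{\{i\}}$ can differ by $s$ only in coordinate $i$, so $g_i$ does not depend on $d_i$. Hence $g$ is a coherent structure with no single-member LATE. Mackey's clique gives one for $N=8$, with binary exposures.

To pass from $N$ to $N+1$, give the new member a constant exposure and append her action to everyone else's exposure. Allocations that differ in her action are separated and have different exposure vectors. Allocations that agree in her action behave as in the old structure. The new structure is therefore coherent and has no single-member LATE. This proves (iii). ∎
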